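\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\Pr}{\mathbf{Pr}}

\title{A Short Proof of the Joint Probability Formulas for $b$-Bit Minwise Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$b$-Bit minwise hashing represents a set by the lowest $b$ bits of its minimum under a random permutation. Li and K\"onig found the joint distribution of these bits for two sets in a large universe, and built their maximum likelihood estimators on it. Their derivation approximates ratios of binomial coefficients and then evaluates double series case by case. We show that their formulas are exact for sampling with replacement, where they can be read off from the first draw that hits either set. A short coupling transfers them to permutations. The proof uses one geometric series and no binomial coefficients, and it replaces the assumption of a large universe by an explicit error bound.
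\end{abstract}

\section{Introduction}

Minwise hashing~\cite{Broder} estimates the overlap of two sets from short summaries. Let $S_1,S_2\subseteq\Omega=\{0,1,\dots,D-1\}$ be nonempty, with $f_i=|S_i|$ and $a=|S_1\cap S_2|$. We write
\[
r_i=\frac{f_i}{D},\qquad s=\frac aD,\qquad \rho=r_1+r_2-s
\]
for the densities of $S_i$, of the intersection, and of the union $U=S_1\cup S_2$. A uniformly random permutation $\pi$ of $\Omega$ gives the hashed values $z_i=\min\pi(S_i)$. The three parts $S_1\cap S_2$, $S_1\setminus S_2$ and $S_2\setminus S_1$ make up the fractions
\[
R=\frac s\rho,\qquad P_<=\frac{r_1-s}{\rho},\qquad P_>=\frac{r_2-s}{\rho}
\]
of $U$. The first fraction is the \emph{resemblance}.

\subsection{The $2^b\times2^b$-Cell Problem}

Put $m=2^b$. The $b$-bit scheme~\cite{LK10} keeps only $u_{i,b}=z_i\bmod m$, so each permutation selects one cell of an $m\times m$ table. The main theorem of Li and K\"onig~\cite[Lemma~3]{LK11} gives the probability of every cell as $D\to\infty$, in terms of $r_1,r_2,s$. All five of their $b$-bit estimators rest on it, and it is the result we reprove. (Their other two lemmas apply standard large-sample statistics.)

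The only earlier proof we know is the original one. It starts from the probabilities $\Pr(z_1=i,z_2=j)$, which are obtained in~\cite{LK10,LK11} by counting arrangements, cancelling factorials and approximating the resulting products. It then sums over two residue classes, with separate cases for the order of the minima and the order of their residues. The error of the approximation is not bounded there; \cite{LSMK} examined it numerically for the collision probability.

\subsection{Waiting Times}

Our proof treats a hashed value as a waiting time, an idea with several precedents. The closest is Shrivastava~\cite{Shrivastava}, who defines a weighted minwise hash as the first hit in a sequence of independent draws. He notes that it is geometric, and finds its collision probability from the same three cases that we use. Shah and Meinshausen~\cite{SM} also attach geometric variables to minwise hashing. Kang, Hood and Wong~\cite{KHW} simplify the analysis of circulant hashing by reading a permutation as an order of draws.

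The probabilistic ingredients are classical as well. Two waiting times in one sequence of draws have a bivariate geometric law~\cite{Hawkes}, a discrete relative of the Marshall--Olkin law~\cite{MO}. The residue of one waiting time has the wrapped geometric law (see, e.g.,~\cite{JB}). Freedman~\cite{Freedman} compared entire samples drawn with and without replacement. We match only the positions of the first hits, so earlier repetitions cost nothing. Our contribution is to combine these ideas into a short, complete proof for the whole table.

\section{Minwise Hashing with Replacement}

Let $X_0,X_1,\dots$ be independent uniform draws from $\Omega$, and let $y_i=\min\{j:X_j\in S_i\}$ be the \emph{waiting time} for $S_i$.

\begin{lemma}\label{lem:couple}
The draws and the permutation can be defined together so that
\[
\Pr(y_i\ne z_i)=\frac{1-r_i}{f_i+1},\qquad i=1,2.
\]
\end{lemma}

\noindent\textbf{Proof:} List $\Omega$ in the order $x_j=\pi^{-1}(j)$. Take independent uniform indices $K_0,K_1,\ldots\in\{0,\dots,D-1\}$, independent of $\pi$, and set
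\[
X_j=x_{\min(j,K_j)}.
\]
For $j<D$, condition on $x_0,\dots,x_{j-1}$ and $K_0,\dots,K_{j-1}$, which determine the earlier draws. Then $X_j$ equals each element already listed with probability $\frac1D$, and each other element with probability $\frac{D-j}{D}\cdot\frac1{D-j}=\frac1D$. For $j\ge D$, the draw $X_j=x_{K_j}$ is uniform given $\pi$ and the earlier indices. So the draws are independent and uniform.

No draw before time $z_i$ lies in $S_i$, and the draw at time $z_i$ lies in $S_i$ exactly when $K_{z_i}\ge z_i$. Hence $\Pr(y_i\ne z_i)=E(z_i)/D$. Each of the $D-f_i$ elements outside $S_i$ precedes all of $S_i$ with probability $1/(f_i+1)$, so $E(z_i)=(D-f_i)/(f_i+1)$. $\Box$

\section{$b$-Bit Minwise Hashing}

The waiting time $g$ for a set of density $r>0$ is \emph{geometric with parameter $r$}, meaning that $\Pr(g=j)=r(1-r)^j$ for $j\ge0$ (with $0^0=1$). Summing over a residue class gives, for every integer $t$,
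\begin{equation}\label{eq:w}
w_r(t):=\Pr(g\equiv t \bmod m)=\frac{r(1-r)^{t\bmod m}}{1-(1-r)^m}.
\end{equation}

\begin{theorem}\label{thm:main}
For $t,d\in\{0,\dots,m-1\}$, let
\begin{equation}\label{eq:Q}
Q(t,d)=R\,w_\rho(t)1\{t=d\}+P_<\,w_\rho(t)\,w_{r_2}(d-t-1)+P_>\,w_\rho(d)\,w_{r_1}(t-d-1).
\end{equation}
For all $D$ and $b$, and every set $C$ of cells,
\begin{equation}\label{eq:error}
\Bigl|\Pr\bigl((u_{1,b},u_{2,b})\in C\bigr)-\sum_{(t,d)\in C}Q(t,d)\Bigr|
\le\frac{1-r_1}{f_1+1}+\frac{1-r_2}{f_2+1}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} By Lemma~\ref{lem:couple}, it suffices to show that $(y_1,y_2)\bmod m$ has law $Q$.

Let $y$ be the waiting time for $U$. For $x\in U$, the event $\{y=j,\,X_j=x\}$ has probability $(1-\rho)^j/D$ and involves no draw after time $j$. Thus $X_y$ is uniform on $U$, the later draws form a fresh uniform sequence, and these two are independent of each other and of $y$. There are three cases.
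\begin{itemize}
\item With probability $R$, we have $X_y\in S_1\cap S_2$. Then $y_1=y_2=y$.
\item With probability $P_<$, we have $X_y\in S_1\setminus S_2$. Then $y_1=y$, and $y_2-y_1-1$ is a fresh waiting time for $S_2$.
\item With probability $P_>$, we have $X_y\in S_2\setminus S_1$. Then $y_2=y$, and $y_1-y_2-1$ is a fresh waiting time for $S_1$.
\end{itemize}
By (\ref{eq:w}), these cases contribute the three terms of (\ref{eq:Q}). $\Box$

\subsection{The Formulas for Large $D$}

Reducing the arguments in (\ref{eq:Q}) modulo $m$ gives
\[
Q(t,d)=
\begin{cases}
P_<\,w_{r_2}(d-t-1)\,w_\rho(t)+P_>\,w_{r_1}(t+m-d-1)\,w_\rho(d), & t<d,\\[2pt]
P_>\,w_{r_1}(t-d-1)\,w_\rho(d)+P_<\,w_{r_2}(d+m-t-1)\,w_\rho(t), & t>d,\\[2pt]
\bigl(R+P_<\,w_{r_2}(m-1)+P_>\,w_{r_1}(m-1)\bigr)\,w_\rho(t), & t=d.
\end{cases}
\]
These are the three formulas of \cite[Lemma~3]{LK11}, factor for factor. (The third is printed there with a stray plus sign after the multiplication sign.) The error in (\ref{eq:error}) is less than $(1/r_1+1/r_2)/D$, so it vanishes as $D\to\infty$ at given densities, uniformly in $b$. This completes the proof of their result.

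Theorem~\ref{thm:main} also allows the densities to tend to zero. For sets of at least 2000 elements, the error is below $0.001$ whatever $D$ and $b$ are. The following supplement goes beyond the limit taken in~\cite{LK11}. It shows that, for fixed $b$, the convergence is uniform over all nonempty sets, down to singletons.

\begin{theorem}\label{thm:small}
The left side of (\ref{eq:error}) is also at most $3\cdot2^b/D$.
\end{theorem}

\noindent\textbf{Proof:} The argument is given in Appendix~\ref{app}. $\Box$

\subsection{The Three Summary Probabilities}

The estimator recommended in~\cite{LK11} uses only the totals $Q_=$, $Q_<$ and $Q_>$ of $Q(t,d)$ over $t=d$, $t<d$ and $t>d$. Waiting times give these totals without a double sum.

\begin{corollary}
Let $A_i=w_{r_i}(m-1)$. Then
\[
Q_==R+P_<A_2+P_>A_1,\qquad
Q_<=P_<(1-A_2)+\frac{1-\rho}{\rho}(A_1-A_2),
\]
and $Q_>$ is obtained by exchanging the two sets.
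\end{corollary}

\noindent\textbf{Proof:} The first formula holds because $w_\rho$ sums to one. For the second, let $v_i=y_i\bmod m$, and let $v_i'$ be the same residue for the sequence $X_1,X_2,\dots$. We condition on $X_0$. If $X_0\in S_2$, then $v_1<v_2$ is impossible. If $X_0\in S_1\setminus S_2$, it holds exactly when $v_2'\ne m-1$. If $X_0\notin U$, then $v_i=(v_i'+1)\bmod m$, so
\[
1\{v_1<v_2\}=1\{v_1'<v_2'\}+1\{v_1'=m-1\}-1\{v_2'=m-1\}.
\]
Therefore $Q_<=(r_1-s)(1-A_2)+(1-\rho)(Q_<+A_1-A_2)$, which is the claim.\footnote{The longer expression at the end of Section~3 of~\cite{LK11} contains a slip that does not affect its Lemma~3. The quantity $B$ there should be $\sum_{d=1}^{m-1}(1-\rho)^d\bigl((1-r_1)^{-d}-1\bigr)$, and the printed value exceeds this by $1$.} $\Box$

\medskip
For known $r_1$ and $r_2$, all three totals are affine in $1/\rho$, since $P_<=1-r_2/\rho$ and $P_>=1-r_1/\rho$. After clearing denominators, the 3-cell likelihood equation therefore has degree at most two in $1/\rho$ and can be solved in closed form. Ertl~\cite{Ertl} gave a closed-form estimator for ordinary minwise hashing.

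\section{Conclusion}

The table of Li and K\"onig is the exact law of two waiting times modulo $2^b$. Its three terms record which part of the union is hit first. Their factors describe the wait for that hit and the further wait for the other set. One coupling carries this law over to random permutations, with an error smaller than $1/f_1+1/f_2$.

\appendix
\section{Proof of Theorem~\ref{thm:small}}\label{app}

Theorem~\ref{thm:main} does not depend on this appendix. Below, \emph{distance} means total variation distance: half the $\ell_1$ distance between two laws, or equivalently their largest difference on an event. We first treat one set.

\begin{lemma}\label{lem:one}
Let $Z$ be the minimum of a uniformly random $f$-element subset of $\{h,\dots,D-1\}$, where $h\ge0$ and $1\le f\le D-h$. Put $r=f/D$ and $p(j)=\Pr(Z=j)$. The law of $Z\bmod m$ is within distance $\frac mD(1+h\,p(h))$ of $w_r(\,\cdot-h)$.
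\end{lemma}

\noindent\textbf{Proof:} Let $g$ be an independent geometric variable with parameter $r$. Given $Z$, set $Y=Z$ with probability $1-Z/D$, and $Y=Z+1+g$ otherwise. Fix $j\ge h$. Given $Z\ge j$, the probability that $Y=j$ is $\frac f{D-j}\cdot\frac{D-j}D=r$. Given $Z<j\le Y$, it is also $r$, because $g$ is memoryless. So $Y-h$ is geometric, and $Y\bmod m$ has law $w_r(\,\cdot-h)$.

Put $\nu(j)=j\,p(j)/D$ and $N(t)=\sum_{j\equiv t}\nu(j)$. The laws of $Z$ and $Y$ modulo $m$ differ by $N-N*W$, where $W$ is the law of $(1+g)\bmod m$ and $*$ is cyclic convolution. This difference is unchanged if we subtract the constant $\min N$ from $N$. The distance is therefore at most $\|N-\min N\|_1\le m(\max N-\min N)$.

For $t'<t<t'+m$, the difference $N(t)-N(t')$ adds up the changes of $\nu$ across the disjoint intervals $[t'+km,\,t+km]$, $k\in\mathbb Z$. It is thus at most the sum of all upward steps of $\nu$. The step at $h$ is $h\,p(h)/D$. From $h$ on, $p$ is nonincreasing, being proportional to $\binom{D-1-j}{f-1}$ on its support. Hence $\nu(j)-\nu(j-1)\le p(j)/D$ for $j>h$, and the upward steps total at most $(1+h\,p(h))/D$. $\Box$

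\medskip
Now let $z=\min\pi(U)$ and $x=\pi^{-1}(z)$. By symmetry, $x$ is uniform on $U$ and independent of $z$. Given $z$ and $x\in S_1\setminus S_2$, the set $\pi(S_2)$ is a uniform $f_2$-element subset of $\{z+1,\dots,D-1\}$. In this case replace $z_2$ by $z+1+g_2$, where $g_2$ is an independent geometric variable with parameter $r_2$. When $x\in S_2\setminus S_1$, replace $z_1$ by $z+1+g_1$ in the same way. By Lemma~\ref{lem:one} with $h=z+1$, averaged over $z$ and $x$, the law of the two residues moves by at most
\[
\frac mD\Bigl(1+E\bigl[(z+1)\,1\{z+1\in\pi(U)\}\bigr]\Bigr).
\]

The expectation is at most $1$. Indeed, it equals the number of pairs $(T,j)$ with $T\subseteq\Omega$, $|T|=|U|$, $1+\min T\in T$ and $0\le j\le\min T$, divided by the number of $|U|$-element subsets of $\Omega$. Moving the minimum of $T$ to $j$ maps these pairs injectively to such subsets, because the second smallest element still determines $\min T$.

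Finally, replace $z$ by an independent geometric variable with parameter $\rho$. Since $z$ is independent of $(x,g_1,g_2)$, Lemma~\ref{lem:one} with $h=0$ shows that the law of the residues moves by at most a further $m/D$. The resulting pair is the one described by the three cases in the proof of Theorem~\ref{thm:main}, so its residues have law $Q$. The total distance is at most $3m/D$. $\Box$

\end{document}
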